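# Surface Thompson Sampling Stops at the Walls: A Phase Transition for Spherical-Linear Bayesian Optimization on the Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Surface Thompson sampling was recently proposed as a fast acquisition rule for Bayesian optimization with a spherical-linear surrogate. It replaces the posterior draw by a random point at Mahalanobis distance $\kappa$ from the posterior mean. We ask whether it finds the optimum when the surrogate is exactly right, and answer by computing its high-dimensional limit under noisy evaluations and subquadratic budgets. In dimension $D$, the method gains a vanishing fraction of the optimal value until the budget is of order $D^2/\kappa^2$. If $\kappa$ is below $\sqrt D$ by a polylogarithmic factor, it then stalls at a strictly suboptimal plateau, which we express through a Brownian exit time. The plateau has a phase transition in the size of the search box $[-\ell,\ell]^D$: it is positive exactly when $\ell\sqrt D>1$, that is, when the corners of the box map above the equator of the sphere. A radius proportional to $\sqrt D$ removes both the delay and the plateau.

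## 1 Introduction

Doumont et al. (2026a) found that Bayesian linear regression becomes a competitive surrogate for high-dimensional Bayesian Optimization (BO) once the search cube is mapped into a sphere. For this Spherical-Linear BO (SLBO), a Thompson sample can be maximized exactly and cheaply (Wycoff, 2026; Doumont et al., 2026b). However, a posterior draw lies at Mahalanobis distance about $\sqrt D$ from the mean, which swamps what the first evaluations have revealed. Wycoff (2026) therefore proposed *Surface Thompson Sampling* (Surface TS), which fixes this distance at $\kappa$, and reported good results with $\kappa=2$.

Shrinking the perturbation interacts with the walls of the cube. The maximizer of a spherical-linear function is a clipped multiple of its coefficient vector. If a posterior mean coefficient is large enough to be clipped, a small perturbation no longer moves that input, and learning about it stops. But the clipping level rises as the other coefficients are learned, so a stuck input may be released later. Whether the method makes progress depends on which effect is stronger.

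In this article, we settle this competition for objectives drawn from the surrogate's own prior. Our contributions are:

1. We show that Surface TS gains a vanishing fraction of the optimum on budgets well below $D^2/\kappa^2$. For $\kappa=2$, this is a lower bound of $D^2$ evaluations up to logarithms.
2. We compute the exact plateau it reaches on larger subquadratic budgets, and locate a phase transition at $\ell\sqrt D=1$.
3. We show that a radius proportional to $\sqrt D$ attains the optimum to first order on any superlinear budget.
4. We give a sign identity for the total correlation of the posterior, which explains why the coordinates decouple although each evaluation mixes all of them.

### 1.1 Notation

We set $n=D+2$ and $L=\log D$. The index $d$ runs over $1,\dots,D$, while $i,j$ may run up to $n$. The map $\operatorname{clip}$ projects each coordinate onto $[-\ell,\ell]$. We write $\|x\|_S^2=x^\top Sx$ and $a\wedge b=\min(a,b)$. Limits are taken as $D\to\infty$, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change between occurrences.

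## 2 Background

We first specify the model and the algorithm, then review what is known about related sampling rules.

### 2.1 Spherical-Linear Bayesian Optimization

The SLBO features are the inverse stereographic projection together with an intercept:
$$\bar P(x)=\left(\frac{2x}{\|x\|^2+1},\ \frac{\|x\|^2-1}{\|x\|^2+1},\ 1\right)\in\mathbb R^n,\qquad x\in[-\ell,\ell]^D .$$
Following the scaling of Doumont et al. (2026a), we take $\ell=\lambda/\sqrt D$ with $\lambda>0$ fixed. We maximize $f(x)=\beta^\top\bar P(x)$, where $\beta\sim N(0,I_n)$. Evaluations carry independent $N(0,\sigma^2)$ noise, with $\sigma>0$ fixed and known.

The queries are $x_0,\dots,x_{N-1}$, and the posterior after $t$ evaluations is $N(m_t,S_t)$. The first $n_0\le D/L^{13}$ queries form an arbitrary fixed initial design, possibly empty. Afterwards Surface TS with radius $\kappa>0$ chooses
$$x_t\in\operatorname*{argmax}_{x\in[-\ell,\ell]^D}\tilde\beta_t^\top\bar P(x),\qquad \tilde\beta_t=m_t+\kappa S_t^{1/2}\frac{z_t}{\|z_t\|},\qquad z_t\overset{iid}\sim N(0,I_n).$$
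All square roots of $S_t$ give the same law, and we use the symmetric one. Performance is measured by the best value queried, $V_N=\max_{t<N}f(x_t)$. Both $\kappa$ and $N$ may depend on $D$.

### 2.2 Randomized Exploration in Linear Bandits

This is a linear bandit on a nonsmooth action set. The Bayesian regret of ordinary Thompson sampling is well understood in such problems (Russo and Van Roy, 2014; Zhu et al., 2026), but the analysis needs a true posterior draw. Abeille et al. (2025) treat general perturbations with at least unit variance in every direction, on smooth and strongly convex action sets. Güçlü et al. (2026) allow any fixed positive variance, on a sphere of fixed dimension. Surface TS has directional variance $\kappa^2/n$, which may vanish, and its action set has walls.

When the dimension grows with the budget, Deshpande and Montanari (2012) obtain optimal rewards up to constant factors. Closest to our work, Singhvi et al. (2026) compute exact limits for Thompson sampling with a rescaled covariance, when each round offers a few fresh Gaussian arms. There all policies learn at the same rate, and less randomization is always better. On the cube, the policy determines how much is learned, and too little randomization causes a first-order loss.

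It is classical that myopic rules can stop learning (Rothschild, 1974). Banihashem et al. (2023) extend this to bounded optimism in two-armed bandits, and Slivkins et al. (2025) characterize the failure of greedy play in structured bandits, including discretized hypercubes. Those results give failure with positive probability. Here failure has probability tending to one, and we compute its size.

## 3 The Optimum on the Cube

Split $b\in\mathbb R^n$ as $(\theta,\gamma,b_n)$ with $\theta\in\mathbb R^D$. Then $\max_x b^\top\bar P(x)=\gamma+b_n+\rho(b)$, where
$$\rho(b)=\max_{x\in[-\ell,\ell]^D}\frac{2(\theta^\top x-\gamma)}{1+\|x\|^2}.$$
This is a maximum of linear forms of norm at most $2$, so $\rho$ is convex and $2$-Lipschitz. Testing a vertex, and using $2\|x\|\le1+\|x\|^2$, gives
$$\frac{2(\ell\|\theta\|_1-\gamma)}{1+\lambda^2}\le\rho(b)\le\|\theta\|+2|\gamma|. \tag{1}$$
The maximizers of the ratio are those of the separable function $2\theta^\top x-\rho(b)\|x\|^2$ (Dinkelbach, 1967; Wycoff, 2026). Hence, if $\rho(b)>0$, the unique maximizer is
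$$x(b)=\operatorname{clip}\big(\theta/\rho(b)\big). \tag{2}$$
Input $d$ is at a wall exactly when $|\theta_d|$ reaches the *clipping level* $\ell\rho(b)$.

Two scalar functions govern our limits. Let $B$ be a standard Brownian motion and $\tau_h=\inf\{a:|B(a)|\ge h\}$. Put
$$\psi(h)=\mathbb E[\tau_h\wedge1],\qquad \psi^*(h)=1-\mathbb E(|B(1)|-h)_+^2 .$$
Let $u_\lambda$ and $u^*_\lambda$ be the largest nonnegative solutions of, respectively,
$$u^2=\psi(\lambda u)\qquad\text{and}\qquad u^2=\psi^*(\lambda u). \tag{3}$$

**Theorem 1.** *We have $\max_x f(x)/\sqrt D\to u^*_\lambda$ in probability. Moreover, $u_\lambda<u_\lambda^*$ for every $\lambda>0$, and $u_\lambda>0$ if and only if $\lambda>1$.*

*Proof.* Appendix A.1. ∎

## 4 Surface TS Stops at the Walls

Our main result is that Surface TS attains $u_\lambda$ rather than $u^*_\lambda$, and does so on the time scale $D^2/\kappa^2$.

**Theorem 2.** *Suppose that $\kappa^2\le D/L^{13}$ and $N\le D^2/L^{13}$. Then $V_N/\sqrt D\le u_\lambda+o_P(1)$. Furthermore:*

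1. *If $N\kappa^2/D^2\to0$, then $V_N/\sqrt D\to0$ in probability.*
2. *If $N\kappa^2/D^2\to\infty$, then $V_N/\sqrt D\to u_\lambda$ in probability.*

*Proof.* Appendix A.4. ∎

For $\kappa=2$, the first case covers every budget up to $D^2/L^{13}$. For $\kappa=D^a$ with $0<a<1/2$ and $N=D^b$, the limit is $0$ when $b<2-2a$ and $u_\lambda$ when $2-2a<b<2$. The plateau thus persists while the budget grows by a polynomial factor. We have not optimized the power of the logarithm.

The following informal picture explains equation (3). Each coordinate of the posterior mean is a Brownian motion, whose clock is the variance removed from that coordinate so far. The clock runs until it reaches $1$, or until the motion hits the clipping level $h$. The posterior mean then has squared norm about $D\psi(h)$. No coefficient gets appreciably past the clipping level, so the box hardly constrains the posterior mean's maximizer, and the value attained is $u\sqrt D$ with $u^2=\psi(h)$. Finally, (2) gives $h=\lambda u$. Since $\psi(h)<h^2$ for $h>0$, a positive solution requires $\lambda>1$.

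### 4.1 Why the Coordinates Decouple

This picture assumes that nothing is learned about a coefficient while its input sits at a wall. That needs proof, because posterior correlations let information about free coordinates pass to stuck ones. We control this leakage through
$$\Gamma(S)=\sum_i\log S_{ii}-\log\det S\ \ge0,$$
which is twice the total correlation of the posterior (Watanabe, 1960).

To first order, a query with feature vector $\phi$ changes $\sigma^2\Gamma$ by the left side of (4) below. Let $\Delta$ be the diagonal part of $S$. Expanding the squares shows that, for every vector $\xi$,
$$\|\phi\|_S^2-\|S\phi\|_{\Delta^{-1}}^2=\|\phi-\xi\|_S^2-\|S\phi-\Delta\xi\|_{\Delta^{-1}}^2-\xi^\top(S-\Delta)\xi. \tag{4}$$

We will take $\xi$ to be the random part of the query, up to a small error. By (2), each coordinate of $\xi$ is a nondecreasing function of the same coordinate of a Gaussian vector with covariance proportional to $S$. So $\mathbb E\xi_i\xi_j$ has the sign of $S_{ij}$, and the last term of (4) can only decrease $\Gamma$ on average. The middle term measures the leakage. As $\Gamma$ cannot become negative, the total leakage is bounded by the sum of the first terms. These involve only the mean query, which moves slowly.

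### 4.2 The Shape of the Transition

Integrating the classical series for the law of $\tau_h$ gives
$$\frac{\psi(h)}{h^2}=1-\frac{32}{\pi^3}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^3}\,e^{-(2k+1)^2\pi^2/(8h^2)}.$$
It follows that $u_\lambda\sim\pi/\sqrt{8\log(1/(\lambda-1))}$ as $\lambda\downarrow1$. The transition is continuous, but steeper than any power. Solving (3) gives the following values.

| $\lambda=\ell\sqrt D$ | 0.5 | 1 | 1.01 | 1.1 | $\sqrt3$ |
|---|---|---|---|---|---|
| Plateau $u_\lambda$ | 0 | 0 | 0.55 | 0.76 | 0.97 |
| Optimum $u_\lambda^*$ | 0.65 | 0.90 | 0.90 | 0.92 | 0.99 |

At $\lambda=\sqrt3$, where a uniformly random input lands near the equator, the plateau costs little. Halving $\ell$ from there sends it to zero.

## 5 A Radius of Order $\sqrt D$ is Enough

The restriction on $\kappa$ in Theorem 2 is necessary up to logarithms.

**Theorem 3.** *Suppose that $c_0\sqrt D\le\kappa\le\sqrt{D+2}$ for a fixed $c_0>0$, and that $N/D\to\infty$. Then $V_N/\sqrt D\to u_\lambda^*$ in probability, for every $\lambda>0$.*

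*Proof.* Appendix A.5. ∎

The radius $\sqrt{D+2}$ mimics ordinary Thompson sampling, for which the regret bounds of Section 2.2 already give convergence after nearly linearly many evaluations. Theorem 3 shows that shrinking it by any constant factor is harmless to first order.

## 6 Discussion

**Summary:** We determined the first-order performance of Surface TS on its own model, on both sides of the time scale $D^2/\kappa^2$. With a small radius it reaches a strictly suboptimal plateau, which is zero unless the corners of the cube cross the equator.

**Conclusions:** The radius should be chosen together with the lengthscale and the budget. A constant radius is costly when evaluations are noisy and outnumber the dimension. This does not conflict with the experiments of Wycoff (2026), which use fitted hyperparameters, moderate dimensions and objectives outside the model.

**Future Work:** Our results do not cover budgets beyond $D^2/L^{13}$ for small radii, so the eventual plateau of $\kappa=2$ remains open. Positive noise is essential to our proof, and noiseless evaluations may behave differently. It would also be interesting to find the learning curve when $N\kappa^2/D^2$ has a finite positive limit.

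## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abeille, M., Janz, D., and Pike-Burke, C. (2025). When and why randomised exploration works (in linear bandits). arXiv:2502.08870.
- Banihashem, K., Hajiaghayi, M., Shin, S., and Slivkins, A. (2023). Bandit social learning: exploration under myopic behavior. arXiv:2302.07425.
- Deshpande, Y. and Montanari, A. (2012). Linear bandits in high dimension and recommendation systems. *Allerton*. arXiv:1301.1722.
- Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, 13.
- Doumont, C., Fan, D., Maus, N., Gardner, J. R., Moss, H., and Pleiss, G. (2026a). We still don't understand high-dimensional Bayesian optimization. *AISTATS*. arXiv:2512.00170.
- Doumont, C., Moss, H., and Hennig, P. (2026b). Fast Bayesian optimization through linear models. arXiv:2610.29580.
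- Güçlü, A., Bose, S., and Birge, J. R. (2026). A unified optimism-agnostic framework for linear bandits over spherical action sets. arXiv:2609.32149.
- Janz, D., Akhavan, A., and Szepesvári, C. (2026). Sharp analysis of linear ensemble sampling. arXiv:2602.08026.
- Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd edition. Springer.
- Rothschild, M. (1974). A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 9.
- Russo, D. and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39.
- Singhvi, P., Zou, Y., and Bhattacharjee, A. (2026). Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.
- Slivkins, A., Xu, Y., and Zuo, S. (2025). Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010.
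- Watanabe, S. (1960). Information theoretical analysis of multivariate correlation. *IBM Journal of Research and Development*, 4.
- Wycoff, N. (2026). Acquisition for spherical-linear Bayesian optimization on the cube. arXiv:2610.32628.
- Zhu, Y., Duchi, J. C., and Van Roy, B. (2026). Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

## A Proofs

### A.1 Proof of Theorem 1 (the two fixed points)

**Part 1: The Equations.** By Brownian scaling, $\psi(h)/h^2=\mathbb E[\tau_1\wedge h^{-2}]$. This decreases continuously and strictly from $\mathbb E\tau_1=1$ to $0$. A positive solution of the first equation in (3) is a point where this ratio equals $\lambda^{-2}$. So one exists exactly when $\lambda>1$, and for every $\lambda$,
$$\psi(\lambda u)-u^2\ \text{ is positive on }(0,u_\lambda)\text{ and negative on }(u_\lambda,\infty). \tag{5}$$

Similarly, $\psi^*(h)/h^2=\mathbb E\,G(B(1)/h)$, where $G(y)=y^2-(|y|-1)_+^2$ is unbounded and strictly increasing in $|y|$. This ratio decreases continuously and strictly from $\infty$ to $0$, so $u^*_\lambda>0$.

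Optional stopping gives
$$1-\psi(h)=\mathbb E\big(B(1)-B(\tau_h\wedge1)\big)^2>\mathbb E(|B(1)|-h)_+^2 .$$
The inequality holds because $|B(\tau_h\wedge1)|\le h$. It is strict because $B$ may hit $\pm h$ and then end inside $(-h,h)$. Hence $\psi<\psi^*$ on $(0,\infty)$, and $u_\lambda<u_\lambda^*$.

**Part 2: The Optimum.** Fix $h>0$ and let $r=h/\ell$. Then $\rho(\beta)\ge r$ exactly when $\max_x(2\beta_{1:D}^\top x-r\|x\|^2)\ge r+2\beta_{D+1}$. Maximizing coordinatewise and multiplying by $r/D$, this reads
$$\frac1D\sum_d\big[\beta_d^2-(|\beta_d|-h)_+^2\big]\ge\frac{h^2}{\lambda^2}+\frac{2r\beta_{D+1}}D.$$
The two sides converge in probability to $\psi^*(h)$ and $h^2/\lambda^2$. Thus $\ell\rho(\beta)\to\lambda u_\lambda^*$, and $\max f=\rho(\beta)+O_P(1)$. ∎

### A.2 The Posterior Mean as Brownian Motions

From now on $N\le D^2$, $\kappa\le\sqrt n$, and $D$ is sufficiently large. Let $\mathbb E_t$ and $\mathbb P_t$ condition on the history before $z_t$ is drawn. Write
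$$\phi_t=\bar P(x_t),\qquad p_t=\|\phi_t\|_{S_t}^2\le2,\qquad g_t=\frac{S_t\phi_t}{\sqrt{\sigma^2+p_t}}.$$
The Gaussian update is
$$m_{t+1}=m_t+g_t\zeta_t,\qquad S_{t+1}=S_t-g_tg_t^\top,$$
where the innovations $\zeta_t$ are iid $N(0,1)$ and independent of all the $z_s$. Note that $\|g_t\|^2\le1\wedge(p_t/\sigma^2)$.

Let $\theta_t$ be the first $D$ coordinates of $m_t$, and put
$$a_{t,d}=1-S_{t,dd},\qquad v_t=\frac1D\operatorname{tr}(I-S_t)=\frac1D\sum_{s<t}\|g_s\|^2\le\frac{t\wedge n}{D}.$$
Then $0\le v_t-\frac1D\sum_da_{t,d}\le2/D$. The eigenvalues of $S_t$ lie in $[(1+2N/\sigma^2)^{-1},1]$, where $-\log y\le CL(1-y)$. The determinant lemma therefore gives
$$c\sum_{s<t}p_s\le\sum_{s<t}\log(1+p_s/\sigma^2)=-\log\det S_t\le CLDv_t. \tag{6}$$

The next lemma is in the spirit of the asymptotic Knight theorem (Revuz and Yor, 1999, Chapter XIII). Janz et al. (2026) use a Brownian embedding for a different purpose in linear bandits.

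**Lemma 1.** *On an extended probability space there are standard Brownian motions $B_1,\dots,B_D$ on $[0,1]$, possibly dependent, with $m_{t,d}=B_d(a_{t,d})$ for all $t\le N$. For every fixed square-integrable functional $F$, $\frac1D\sum_dF(B_d)\to\mathbb EF(B)$ in probability.*

*Proof.* Using independent bridges, construct a Brownian motion $W$ with $W(t+1)-W(t)=\zeta_t$. For real $s\le N$, set $m_s=\int_0^sg_{\lfloor s'\rfloor}\,dW(s')$. On $[N,N+1]$, continue by adding $S_N^{1/2}$ times an independent $n$-dimensional Brownian motion. This gives a continuous martingale with bracket $I-S_s$, where $S_s$ is the linear interpolation and $S_{N+1}=0$.

By the Dambis–Dubins–Schwarz theorem (Revuz and Yor, 1999, Chapter V), each coordinate is a Brownian motion evaluated at its bracket. This defines the $B_d$.

Fix $d$ and an integer $J$. For $0\le k<J$, let $s_k$ be the first time that $S_{s,dd}=1-k/J$. Every $s$ has some $s_k\le s$ with $S_{s_k,dd}-S_{s,dd}\le1/J$. As $0\preceq S_{s_k}-S_s\preceq I$, it follows that $|S_{s,dj}-S_{s_k,dj}|\le J^{-1/2}$ for all $j$. Each row of $S_{s_k}$ has $\ell_1$ norm at most $\sqrt n$. Taking $J=\lceil D^{1/3}\rceil$,
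$$\frac1D\sum_{j\le D}\sup_s|S_{s,dj}|\le J^{-1/2}+\frac{J\sqrt n}D\le CD^{-1/6}. \tag{7}$$

By Itô's representation theorem, functionals of the form
$$F(B)=\text{const}+\sum_{k<K}\alpha_k\,\big[B(\tfrac{k+1}K)-B(\tfrac kK)\big],$$
with $\alpha_k$ bounded and determined by $B|_{[0,k/K]}$, are dense in $L^2$. By the triangle inequality it suffices to treat these.

For such $F$, the variable $F(B_d)-\mathbb EF$ is the integral against $m_{\cdot,d}$ of a bounded predictable process with at most $K$ jumps. For $j\ne d$, the bracket of $m_{\cdot,d}$ and $m_{\cdot,j}$ is $-S_{\cdot,dj}$. Itô's isometry thus gives
$$|\operatorname{Cov}(F(B_d),F(B_j))|\le C_F\,\mathbb E\sup_s|S_{s,dj}|.$$
By (7), the variance of the average tends to zero. ∎

Let $T$ be the smaller of $N$ and the first integer time at which one of the following fails:
$$\big|\|\theta_t\|^2-Dv_t\big|\le D^{3/4},\qquad\|\theta_t\|_4^4\le10D,\qquad|m_{t,D+1}|+|m_{t,n}|\le L. \tag{8}$$

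Then $T=N$ w.h.p. Indeed, $\|\theta_t\|^2-\sum_da_{t,d}=\mathbb E_t\|\beta_{1:D}\|^2-D$ is a centered martingale of variance at most $2D$, so Doob's inequality gives the first condition. It gives the third in the same way. The second follows from Lemma 1, because $\mathbb E\sup_{a\le1}B(a)^4\le3(4/3)^4<10$.

By (1), (8) and Hölder's inequality $\|\theta\|_1\ge\|\theta\|_2^3/\|\theta\|_4^2$, we have for $t<T$ that
$$-2L\le\rho(m_t)\le\sqrt{Dv_t}+2D^{3/8},\qquad\text{and}\qquad\rho(m_t)\ge c\,v_t^{3/2}\sqrt D\ \text{ if }v_t\ge L^{-2}. \tag{9}$$

### A.3 Decomposing a Query

For $r,r'>0$, each coordinate of $\operatorname{clip}(\theta'/r')-\operatorname{clip}(\theta'/r)$ has size at most $\ell|r'-r|/r$. Hence
$$\|\operatorname{clip}(\theta'/r')-\operatorname{clip}(\theta/r)\|\le\frac{\|\theta'-\theta\|+2\lambda|r'-r|}{r}. \tag{10}$$
With $r'=\rho(b')$, the same bound holds for any maximizer $x(b')$ in place of the first clip. For $r'>0$ this is (2). For $r'\le0$, the right side is at least the diameter $2\lambda$ of the cube. We also use that $\bar P$ is $2$-Lipschitz.

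Put $\eta=\kappa/\sqrt n\le1$. For $t\ge n_0$, define a Gaussian version of the sample and its mean value of $\rho$:
$$\hat\beta_t=m_t+\eta S_t^{1/2}z_t,\qquad r_t=\mathbb E_t\rho(\hat\beta_t).$$
For $n_0\le t<T$,
$$\rho(m_t)\le r_t\le\rho(m_t)+2\kappa,\qquad\text{and}\qquad r_t\ge c\kappa-2L\ \text{ if }v_t\le\tfrac12. \tag{11}$$
The first pair of bounds holds because $\rho$ is convex and Lipschitz. The last follows from (1) and $\mathbb E_t|\hat\beta_{t,d}|\ge c\eta\sqrt{S_{t,dd}}\ge c\eta S_{t,dd}$.

When $r_t>0$, define
$$\hat x_t=\operatorname{clip}(\hat\beta_{t,1:D}/r_t),\qquad w_t=\mathbb E_t\frac2{1+\|\hat x_t\|^2},\qquad\xi_t=\big(w_t(\hat x_t-\mathbb E_t\hat x_t),\,0,\,0\big).$$
Note that $c\le w_t\le2$. With $\mu_t=\mathbb E_t\phi_t$, define the error $e_t$ by $\phi_t=\mu_t+\xi_t+e_t$. Finally, let $\Delta_t$ be the diagonal part of $S_t$, and put
$$\pi_{t,d}=\mathbb P_t\big(|\hat\beta_{t,d}|<\ell r_t\big),\qquad A_t=\frac1D\sum_d\pi_{t,d}\,S_{t,dd}^{3/2}.$$
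Thus $A_t$ measures the uncertainty left in the inputs that are off the walls.

**Lemma 2.** *If $n_0\le t<T$ and $r_t>0$, then:*

*(a) $\mathbb E_t\|\phi_t-\bar P(\hat x_t)\|^2+\mathbb E_t\|e_t\|^2\le C\eta^2/r_t^2$, and $\|\phi_t-\mu_t\|\le C\kappa/r_t$ surely.*

*(b) $\mathbb E_t\,\xi_t^\top(S_t-\Delta_t)\xi_t\ge0$.*

*(c) $\mathbb E_t\|g_t\|^2\ge(\eta^2/r_t^2)(cDA_t^2-C)$.*

*Proof.* We drop the index $t$.

(a) We have $\mathbb E\|\tilde\beta-\hat\beta\|^2\le\eta^2\,\mathbb E(\|z\|-\sqrt n)^2\le2\eta^2$. The Gaussian Poincaré inequality gives $\mathbb E(\rho(\hat\beta)-r)^2\le4\eta^2$. Together with (10), these bound $\mathbb E\|\phi-\bar P(\hat x)\|^2$.

Next, $\bar P(\hat x)=(\omega\hat x,1-\omega,1)$, where $\omega=2/(1+\|\hat x\|^2)$ is a $(C\eta/r)$-Lipschitz function of $z$. By the Poincaré inequality, replacing $\omega$ by its mean $w$ costs $C\eta^2/r^2$ in mean square. The vector $e$ is the centered version of $\phi-(w\hat x,1-w,1)$, so it obeys the same bound.

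Finally, $\|\tilde\beta-m\|\le\kappa$ and $|\rho(\tilde\beta)-r|\le4\kappa$. By (10), every possible query is within $C\kappa/r$ of $\operatorname{clip}(\theta/r)$, which gives the sure bound.

(b) Each $\xi_i$ is a centered, bounded, nondecreasing function of $\hat\beta_i$. The conditional mean $\mathbb E[\xi_j\mid\hat\beta_i]$ is nondecreasing if $S_{ij}\ge0$ and nonincreasing if $S_{ij}\le0$. Chebyshev's association inequality gives $S_{ij}\,\mathbb E\xi_i\xi_j\ge0$. Sum over $i\ne j$.

(c) Gaussian integration by parts, followed by Jensen's inequality $(S^{3/2})_{dd}\ge S_{dd}^{3/2}$, gives
$$\mathbb E\,z^\top S\xi=\frac{w\eta}r\sum_d\pi_d\,(S^{3/2})_{dd}\ge\frac{w\eta}rDA.$$
By Cauchy–Schwarz, $\mathbb E\|S\xi\|^2\ge(w\eta DA/r)^2/n$. Now use (a) and
$$(\sigma^2+2)\,\mathbb E\|g\|^2\ge\mathbb E\|S(\phi-\mu)\|^2\ge\tfrac12\mathbb E\|S\xi\|^2-\mathbb E\|e\|^2.\qquad∎$$

**Lemma 3.** *Suppose that $\kappa\ge L^3$ and $N\kappa^2/D^2\to\infty$. Then $r_t\ge L^2$ for all $n_0\le t<T$. For each fixed $\delta>0$, w.h.p. some such $t$ has $A_t<\delta$.*

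*Proof.* By (9) and (11), $L^2\le r_t\le C\sqrt D$. By Lemma 2(c), a step with $A_t\ge\delta$ has $\mathbb E_t\|g_t\|^2\ge c\delta^2\eta^2$. Since $\sum_t\|g_t\|^2\le n$, the expected number of such steps is at most $Cn^2/(\delta\kappa)^2=o(N)$. As $n_0=o(N)$ and $T=N$ w.h.p., Markov's inequality finishes the proof. ∎

### A.4 Proof of Theorem 2 (the time scale and the plateau)

Let $t_0$ be the smaller of $T$ and the first time that $v_t\ge L^{-2}$. Then $Dv_{t_0}\le D/L^2+1$. Every step $t_0\le t<T$ has $t\ge n_0$ and, by (9) and (11),
$$r_t\ge c\sqrt D/L^3. \tag{12}$$

**Part 1: The Mean Query Carries Little Information.** We claim that
$$\mathbb E\sum_{t_0\le t<T}\|\mu_t\|_{S_t}^2\le CD/L^3. \tag{13}$$

Divide $[t_0,T)$ into epochs. After an epoch starts at $s$, the next starts at the first $t$ with
$$\|m_t-m_s\|^2+\operatorname{tr}(S_s-S_t)>L^4.$$
By orthogonality of martingale increments, the sum of these quantities over completed epochs has expectation at most $2n$. The expected number of epochs is therefore at most $1+2n/L^4$.

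Let $t$ lie in the epoch starting at $s$. Since $S_t\preceq S_s$, the laws $N(m_t,\eta^2S_t)$ and $N(m_s,\eta^2S_s)$ can be coupled at mean squared distance at most $L^4$, by adding an independent Gaussian to the first. Hence $|r_t-r_s|\le2L^2$. Applying (10) under this coupling, together with Lemma 2(a) and (12), gives
$$\|\mu_t-\mu_s\|^2\le CL^{10}/D.$$

We now use a one-dimensional form of the elliptical potential argument (Abbasi-Yadkori et al., 2011). Let $q_t=\|\mu_s\|_{S_t}^2$, which is positive because $\mu_s$ has last coordinate $1$. Since $q_{t+1}=q_t-(\mu_s^\top g_t)^2$, Jensen's inequality gives
$$(\sigma^2+2)\,\mathbb E_t\log\frac{q_t}{q_{t+1}}\ge\frac{(\mu_s^\top S_t\mu_t)^2}{q_t}\ge\|\mu_t\|_{S_t}^2-\|\mu_t-\mu_s\|^2.$$
The last step holds because the middle expression is the squared length of the $S_t$-orthogonal projection of $\mu_t$ onto the line through $\mu_s$, and $S_t\preceq I$.

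Over one epoch, the logarithms telescope to at most $\log(1+2N/\sigma^2)\le CL$. So the left side of (13) is at most $CL(1+2n/L^4)+CNL^{10}/D$. Since $N\le D^2/L^{13}$, this proves the claim.

**Part 2: The Total Leakage is Small.** Call a step *regular* if $t_0\le t<T$ and $\|\mu_t\|_{S_t}^2\le L^{-2}$. Regularity is determined before $z_t$ is drawn. By (13), the expected number of other steps in $[t_0,T)$ is at most $CD/L$. On a regular step, Lemma 2(a) and (12) give, surely,
$$p_t\le2L^{-2}+C\kappa^2L^6/D\le\bar p:=3L^{-2}.$$

Write $\Gamma_t=\Gamma(S_t)$, which is nonnegative by Hadamard's inequality. By (6), $\Gamma_{t_0}\le CD/L$. At every step,
$$\Gamma_{t+1}-\Gamma_t=\log\Big(1+\frac{p_t}{\sigma^2}\Big)+\sum_i\log\Big(1-\frac{g_{t,i}^2}{S_{t,ii}}\Big)\le\frac{p_t}{\sigma^2}-\frac{\|S_t\phi_t\|_{\Delta_t^{-1}}^2}{\sigma^2+p_t}.$$
In particular, every increment is at most $2/\sigma^2$.

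On a regular step, we replace the last denominator by $\sigma^2+\bar p$ and apply the identity (4) with $\xi=\xi_t$. Using Lemma 2(b) and $\Delta_t^{-1}\succeq I$, we obtain
$$(\sigma^2+\bar p)\,\mathbb E_t[\Gamma_{t+1}-\Gamma_t]\le2\|\mu_t\|_{S_t}^2+2\mathbb E_t\|e_t\|^2+\frac{\bar p}{\sigma^2}\mathbb E_tp_t-\mathbb E_t\|S_t\phi_t-\Delta_t\xi_t\|^2.$$

Summed over regular steps, each of the first three terms on the right has expectation at most $CD/L$. For the first this is (13), for the second it is Lemma 2(a) with (12), and for the third it is (6). Summing all increments from $t_0$ to $T$ and using $\Gamma_T\ge0$ yields
$$\mathbb E\sum_{t\text{ regular}}\|S_t\phi_t-\Delta_t\xi_t\|^2\le CD/L. \tag{14}$$

**Part 3: The Coefficients Stop at the Clipping Level.** Let $H_t=\lambda\sqrt{v_t}$, which is nondecreasing. We claim that, uniformly over $t<T$,
$$v_t\le\psi(H_t)+o_P(1),\qquad\rho(m_t)/\sqrt D=\sqrt{v_t}+o_P(1). \tag{15}$$

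Fix $\delta>0$. Let $O_d$ be the sum of $g_{t,d}^2$ over those $t<T$ that either are not regular or have $|m_{t,d}|>H_t+\delta$. The steps that are not regular, including those before $t_0$, contribute at most $CD/L$ to $\mathbb E\sum_dO_d$.

On a regular step, (9) and (11) give $\ell r_t\le H_t+\delta/2$. If also $|m_{t,d}|>H_t+\delta$, then $\hat x_{t,d}=\ell\operatorname{sgn}(m_{t,d})$ except with conditional probability at most $e^{-\delta^2/(8\eta^2)}$. Since $\eta^2\le L^{-13}$, this gives $\mathbb E_t\xi_{t,d}^2\le D^{-3}$. Also,
$$\sigma^2g_{t,d}^2\le2(S_t\phi_t-\Delta_t\xi_t)_d^2+2\xi_{t,d}^2.$$
From (14) we conclude that $\mathbb E\sum_dO_d\le CD/L$.

Step $t$ moves $B_d$ across the interval $[a_{t,d},a_{t+1,d}]$, of length $g_{t,d}^2$. If the step is not counted in $O_d$, this interval has length at most $\bar p/\sigma^2$ and starts with $|B_d|\le H_t+\delta$. By a union bound, the probability that some $B_d$ oscillates by more than $\delta$ on some interval of that length is at most $CDL^2e^{-c\delta^2L^2}\to0$. So w.h.p., for all $d$ and all $t<T$,
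$$\operatorname{Leb}\{a\le a_{t,d}:|B_d(a)|>H_t+2\delta\}\le O_d. \tag{16}$$

For $\varepsilon>0$, define the functional
$$\tau_{h,\varepsilon}=\sup\big\{a\le1:\operatorname{Leb}\{a'\le a:|B(a')|>h\}\le\varepsilon\big\}.$$
Given $t$, let $h$ be the least multiple of $\delta$ with $h\ge H_t+2\delta$. It ranges over a finite set that does not depend on $D$. By (16), $a_{t,d}\le\tau_{h,\varepsilon}(B_d)$ whenever $O_d\le\varepsilon$.

The coordinates with $O_d>\varepsilon$ form an $o_P(1)$ fraction. They contribute $o_P(1)$ to $v_t$, and also to $\frac1D\sum_dm_{t,d}^2$ by (8) and Cauchy–Schwarz. Applying Lemma 1 at each possible $h$ gives, uniformly in $t<T$,
$$v_t\le\mathbb E\tau_{h,\varepsilon}+o_P(1),\qquad\frac1D\sum_d(|m_{t,d}|-h)_+^2\le\mathbb E\sup_{a\le\tau_{h,\varepsilon}}(|B(a)|-h)_+^2+o_P(1),$$
where the expectations are over $B$ with $h$ held fixed.

Brownian motion exceeds a level immediately after reaching it, so $\tau_{h,\varepsilon}\downarrow\tau_h\wedge1$ almost surely as $\varepsilon\downarrow0$. By dominated convergence, the two expectations tend to $\psi(h)$ and $0$. As $H_t\le h\le H_t+3\delta$ and $\delta$ is arbitrary, we obtain the first claim in (15), together with
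$$\max_{t<T}\frac1D\sum_d(|m_{t,d}|-H_t)_+^2=o_P(1). \tag{17}$$

The upper bound in the second claim is (9). For the lower bound, suppose first that $v_t\ge\delta$. The vector $\theta_t/\sqrt{Dv_t}$ has norm $1+o(1)$. Because $\ell\sqrt{Dv_t}=H_t$, (17) shows that clipping moves it by $o_P(1)$. Using the clipped vector in the definition of $\rho$ gives $\rho(m_t)/\sqrt D\ge\sqrt{v_t}-o_P(1)$. If instead $v_t<\delta$, then (9) gives this bound up to an additional $\sqrt\delta$. Letting $\delta\downarrow0$ proves (15).

**Part 4: The Upper Bounds.** Given the history and $x_t$, the difference $f(x_t)-m_t^\top\phi_t$ is $N(0,p_t)$. So w.h.p. it has size at most $L$ for all $t<N$.

For $n_0\le t<T$, the query maximizes $\tilde\beta_t^\top\bar P$. Since $\|\tilde\beta_t-m_t\|\le\kappa$ and the feature set has diameter at most $2$, we get $|m_t^\top\phi_t-\rho(m_t)|\le2\kappa+L$. For $t<n_0\wedge T$, both $v_t$ and $\|m_t\|^2/D$ are $o(1)$. Hence (15) gives
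$$\max_{t<N}\Big|\frac{f(x_t)}{\sqrt D}-\sqrt{v_t}\Big|=o_P(1). \tag{18}$$
The first claim in (15) and the sign pattern (5) imply $\max_{t<T}\sqrt{v_t}\le u_\lambda+o_P(1)$. This proves $V_N/\sqrt D\le u_\lambda+o_P(1)$.

Now suppose that $N\kappa^2/D^2\to0$, and fix $\delta>0$. A step $t<T$ with $v_t\ge\delta$ has $r_t^2\ge c\delta^3D$, by (9) and (11). By Lemma 2(a),
$$\sigma^2\|g_t\|^2\le p_t\le2\|\mu_t\|_{S_t}^2+\frac{C\kappa^2}{\delta^3D}.$$
By (13), the sum over all such steps has expectation $o(D)$. So $v_T\le\delta+o_P(1)$ for every $\delta$, and (18) proves case 1.

**Part 5: The Plateau is Reached.** Suppose that $N\kappa^2/D^2\to\infty$. If $\lambda\le1$, case 2 follows from Part 4, so let $\lambda>1$. The bound on $N$ forces $\kappa\ge L^3$, so Lemma 3 applies. Fix a small $\delta>0$ and take a step $t\in[n_0,T)$ with $A_t<\delta$.

We first show that $v_t$ is bounded away from zero. By the definition of $\hat x_t$, we have $\hat\beta_{t,1:D}^\top\hat x_t\ge r_t\|\hat x_t\|^2$. As $\hat x_t$ lies in the cube,
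$$2r_t\|\hat x_t\|^2-2\hat\beta_{t,D+1}\le\rho(\hat\beta_t)\,(1+\|\hat x_t\|^2).$$
Take expectations, using $\mathbb E_t|\rho(\hat\beta_t)-r_t|\le2\eta$, (8) and $r_t\ge L^2$. The result is $\mathbb E_t\|\hat x_t\|^2\le1+C/L$.

On the other hand, $\mathbb E_t\|\hat x_t\|^2\ge\ell^2\sum_d(1-\pi_{t,d})$. Since $1-y^{3/2}\le\frac32(1-y)$ on $[0,1]$,
$$\delta>A_t\ge\frac1D\sum_d\pi_{t,d}-\frac32v_t\ge1-\lambda^{-2}-\frac CL-\frac32v_t.$$
For small $\delta$, this gives $v_t\ge\underline v:=(1-\lambda^{-2})/2$.

Next, let $h>0$ be the largest multiple of $\delta$ with $h\le H_t-2\delta$. By (11) and (15), w.h.p. $\ell r_t\ge h+\delta$. Since $\eta\to0$, every coordinate with $|m_{t,d}|\le h$ then has $\pi_{t,d}\ge1/2$. By Jensen's inequality,
$$\frac1D\sum_{d:\,|m_{t,d}|\le h}S_{t,dd}\le(2A_t)^{2/3}\le(2\delta)^{2/3}.$$

If $|m_{t,d}|>h$, then $a_{t,d}\ge\tau_h(B_d)$. Otherwise, $a_{t,d}=1-S_{t,dd}\ge(\tau_h(B_d)\wedge1)-S_{t,dd}$. Averaging over $d$ and applying Lemma 1 at the finitely many possible $h$,
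$$v_t\ge\psi(\lambda\sqrt{v_t}-3\delta)-(2\delta)^{2/3}-o_P(1).$$

Fix $\varepsilon>0$. By (5) and continuity, $\psi(\lambda u)-u^2$ is bounded below by a positive constant on the possibly empty interval $[\sqrt{\underline v},\,u_\lambda-\varepsilon]$. For small enough $\delta$, the last display therefore forces $\sqrt{v_t}>u_\lambda-\varepsilon$ w.h.p. With (18), this proves case 2. ∎

### A.5 Proof of Theorem 3 (large radii)

Since $V_N$ is nondecreasing in $N$ and at most $\max f$, we may assume $N\le D^2$. Now $c\le\eta\le1$, and (9) and (11) give $\ell r_t\ge c$ for all $n_0\le t<T$.

Fix $\varepsilon\in(0,1)$. Suppose that a coordinate has $|m_{t,d}|\le1/\varepsilon$ and $S_{t,dd}\ge\varepsilon$. Then $\hat\beta_{t,d}$ is conditionally Gaussian with bounded mean and variance in $[c\varepsilon,1]$. Hence $\pi_{t,d}S_{t,dd}^{3/2}\ge c_\varepsilon$ for some $c_\varepsilon>0$.

Let $t$ be the first step in $[n_0,T)$ with $A_t<\varepsilon c_\varepsilon$. It exists w.h.p. by Lemma 3, and it is a stopping time. At this step, at most $\varepsilon D$ coordinates are of the kind just described. By (8), at most $10\varepsilon^4D$ have $|m_{t,d}|>1/\varepsilon$. All others have $S_{t,dd}<\varepsilon$, so $\operatorname{tr}S_t\le13\varepsilon D$.

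Since $x_t$ maximizes $\tilde\beta_t^\top\bar P$ and the feature set has diameter at most $2$,
$$\mathbb E_t\big[\max f-f(x_t)\big]\le2\,\mathbb E_t\|\beta-\tilde\beta_t\|\le2\sqrt{(1+\eta^2)\operatorname{tr}S_t}\le C\sqrt{\varepsilon D}.$$
As $\varepsilon$ is arbitrary, Markov's inequality gives $\max f-V_N=o_P(\sqrt D)$. Theorem 1 completes the proof. ∎
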